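# The Exponential Multiplier Method on Nonconcave Programs: Undecidability in Degree Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the outcome of Hartman's exponential multiplier method can be predicted on nonconcave programs, when the penalty parameter is fixed and the subproblems are solved exactly. For a quadratic objective and linear constraints, every bounded run that uses global maxima finds the optimal value through the midpoints of consecutive iterates. In contrast, we construct one quartic program, with sign constraints only, on which convergence from given rational multipliers is undecidable for every sufficiently large rational penalty parameter. This program has a single local solution, and its penalty function is globally exact. The runs in question are bounded, and each of their subproblems has a single local maximum, with condition number bounded along the run.

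## I. Introduction.

Hartman [7] proposed to solve a nonlinear program by repeatedly maximizing an exponential penalty function and correcting its multipliers, with the penalty parameter held fixed. Two properties recommended the scheme. By a theorem of Gould and Howe [6], the penalty function is locally exact at a nondegenerate solution, even without concavity. In addition, no parameter has to tend to infinity and spoil the conditioning of the subproblems. Hartman's nonconcave test problems were all solved once the parameter was large enough, and he left convergence for such problems as an open question.

The method is also due to Kort and Bertsekas [9]. For concave programs, Tseng and Bertsekas [12] proved convergence of the multipliers and optimality of the limit points of the averaged iterates. For nonconcave programs there are local results, such as those of Nguyen and Strodiot [11]. There are also global results for variants that safeguard the multipliers and increase the parameter, such as those of Echebest, Sánchez and Schuverdt [4]. These do not describe the unmodified method far from the optimal multipliers.

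Suppose that both of Hartman's advantages are present. The penalty function is exact, and every subproblem met has one well conditioned local maximum. Can one then tell whether the method will converge?

We show that one cannot (Theorem 11 and Corollary 12). There is a fixed quartic program with sign constraints on which, for every large parameter and suitable starting multipliers, the method executes a two-counter machine with an undecidable halting problem. It converges exactly when the machine halts. Undecidability persists with Hartman's own parameter value and starting multipliers, if the input is the scaling of the objective and constraints.

Quadratic programs behave differently (Theorem 3). On a bounded run with global maxima, the objective values at the midpoints of consecutive iterates tend to the global optimum. If the Hessian is nonsingular, or a second order condition holds, the midpoints themselves converge. The only possible failure of such a run is then an oscillation of period two.

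Simulating a machine by a dynamical system is an established technique; see Koiran, Cosnard and Garzon [8]. The closest results we know concern learning algorithms. Chatziafratis, Roughgarden and Wang [2] simulate polynomial space computations by online gradient descent. Andrade, Frongillo and Piliouras [1] show that continuous time replicator dynamics are Turing complete. For the discrete multiplicative update they obtain only computations of bounded length, because their error bounds grow with time. Our construction keeps the error bounded forever. It uses the machines of Minsky [10] and Conway [3]. Theorem 3 adapts the two-step energy which Goles and Olivos [5] used for symmetric threshold networks.

## II. The Method.

### a) The iteration.

Consider the program

$$\text{maximize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,\quad x\in E^n, \tag{1}$$

and, for $k>0$, the function

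$$P(x,k,\lambda)=f(x)-\frac1k\sum_i\lambda_i\,[\exp(kg_i(x))-1]. \tag{2}$$

Starting from $\lambda^1>0$, the method takes a local maximum $x^s$ of $P(\cdot,k,\lambda^s)$ and sets

$$\lambda_i^{s+1}=\lambda_i^s\exp(kg_i(x^s)). \tag{3}$$

All operations are exact, and we call the infinite sequence $(x^s,\lambda^s)$ a *run*. Stationarity of $x^s$ gives

$$\nabla f(x^s)=\sum_i\lambda_i^{s+1}\nabla g_i(x^s). \tag{4}$$

Hartman's *stopping test* requires the squared residuals of feasibility, complementarity and stationarity each to be at most $10^{-6}$.

A Kuhn Tucker pair $(x^*,\lambda^*)$ satisfies the *second order condition* if the Hessian of the Lagrangian is negative definite on the vectors orthogonal to all $\nabla g_i(x^*)$ with $\lambda_i^*>0$. This is condition A4 of [7].

### b) Multipliers as allowances.

Put $\mu_i=-(\ln\lambda_i)/k$. Up to a constant, the $i$th penalty is $\exp(k(g_i(x)-\mu_i))/k$. For large $k$ it permits a violation of about $\mu_i$ and no more, so we call $\mu_i$ the *allowance* of the constraint. The correction (3) becomes

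$$\mu_i^{s+1}=\mu_i^s-g_i(x^s). \tag{5}$$

Thus slack is saved without limit and can be spent later. In section IV the allowances will serve as counters.

## III. Quadratic Programs.

In this section $f$ is quadratic with an arbitrary Hessian $H$, the $g_i$ are affine, and $k>0$ is arbitrary. We assume that the run is bounded and that each $x^s$ is a global maximum of its subproblem.

We compare $x^{s+1}$ with the reflection of $x^s$ through a point $y$. Define

$$W_s=\frac1k\sum_i(\lambda_i^s+\lambda_i^{s+1})-f(x^s),$$

$$\Delta_s(y)=P(x^{s+1},k,\lambda^{s+1})-P(2y-x^s,k,\lambda^{s+1})\ \ge 0 .$$

**Lemma 1.** For every $y$,

$$W_{s+1}-W_s=2\nabla f(y)^T(x^s-y)-\Delta_s(y)-\frac1k\sum_i\lambda_i^s\,[1-\exp(2kg_i(y))]. \tag{6}$$

*Proof.* Since $f$ is quadratic, $f(2y-x^s)=f(x^s)-2\nabla f(y)^T(x^s-y)$. Since $g_i$ is affine,

$$\lambda_i^{s+1}\exp(kg_i(2y-x^s))=\lambda_i^s\exp(2kg_i(y)). \tag{7}$$

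Substituting these identities and (3) in the definition of $\Delta_s(y)$ gives (6). □

**Lemma 2.** Every limit point $x^*$ of the averages $\bar x^s=(x^1+\dots+x^s)/s$ is a global solution of (1).

*Proof.* We have $g_i(\bar x^s)=\ln(\lambda_i^{s+1}/\lambda_i^1)/(ks)$. The multipliers are bounded above, so $x^*$ is feasible.

For feasible $y$, (6) gives $W_{s+1}-W_s\le2\nabla f(y)^T(x^s-y)$. Since $W_s$ is bounded, averaging yields $\nabla f(y)^T(x^*-y)\ge0$. Apply this at each point of the segment from a feasible point to $x^*$. It shows that $f$ is nondecreasing along the segment. □

**Theorem 3.** Let $f$ be quadratic and the $g_i$ affine. For every bounded run with global maxima there is a global solution $x^*$ such that:

i) $f\big((x^s+x^{s+1})/2\big)\to f(x^*)$;

ii) every limit point of $(\lambda^s+\lambda^{s+1})/2$ is a Kuhn Tucker multiplier for $x^*$;

iii) if $H$ is nonsingular, or if $x^*$ satisfies the second order condition with some multiplier, then $(x^s+x^{s+1})/2\to x^*$, and hence $x^{s+2}-x^s\to0$.

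*Proof.* Take $x^*$ from Lemma 2. Let $\lambda^*$ be any multiplier for it; one exists because the constraints are affine. Then

$$\nabla f(x^*)^T(x^s-x^*)=\sum_i\lambda_i^*g_i(x^s)=\frac1k\sum_i\lambda_i^*(\ln\lambda_i^{s+1}-\ln\lambda_i^s).$$

By (6) with $y=x^*$, the sequence $W_s-(2/k)\sum_i\lambda_i^*\ln\lambda_i^s$ is nonincreasing. Each of its terms is bounded below, because the run is bounded. It follows that

- $\Delta_s(x^*)\to0$;
- $\lambda_i^s\to0$ whenever $g_i(x^*)<0$;
- $\lambda_i^s$ is bounded away from zero whenever $\lambda_i^*>0$.

The Hessians of $P(\cdot,k,\lambda^{s+1})$ are bounded on bounded sets, uniformly in $s$. The point $2x^*-x^s$ comes within $\Delta_s(x^*)$ of the global maximum value. Hence the gradient there tends to zero, for otherwise a short gradient step would exceed that value. By (4) and (7), this says

$$\sum_i(\lambda_i^s+\lambda_i^{s+1})\nabla g_i\to2\nabla f(x^*), \tag{8}$$

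which proves ii).

Let $d^s=x^s+x^{s+1}-2x^*$. From (4) and (8), $Hd^s\to0$. Subtracting consecutive instances of (8) and multiplying by $d^s$ gives

$$\sum_i(\lambda_i^{s+2}-\lambda_i^s)\,\nabla g_i^Td^s\to0 .$$

The terms with $g_i(x^*)<0$ tend to zero. Each other term equals $\lambda_i^s[\exp(k\nabla g_i^Td^s)-1]\nabla g_i^Td^s$, which is nonnegative. Therefore $\nabla g_i^Td^s\to0$ whenever $\lambda_i^*>0$.

Every limit point $d$ of $d^s$ thus satisfies $Hd=0$, and $\nabla g_i^Td=0$ whenever $\lambda_i^*>0$. So $f(x^*+d/2)=f(x^*)$, which proves i). Either hypothesis of iii) forces $d=0$. □

The oscillation can occur. Maximize $x^2/2$ subject to $x\le0$ and $-x\le0$, with $k=1$ and $\lambda^1=\frac43(\ln2)(\frac12,2)$. The product of the multipliers is constant, so every subproblem has second derivative at most $1-\frac83\ln2<0$. The iterates alternate between $\ln4$ and $-\ln4$.

## IV. A Program Which Computes.

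### a) The machine.

A finite list of positive fractions acts on a positive integer $N$ as follows. Multiply $N$ by the first fraction that gives an integer, and repeat. Halt if there is no such fraction. We use the following consequence of the universality theorem of Conway [3].

**Theorem 4.** There is a list for which the set $\mathcal H$ of starting integers that lead to a halt is undecidable.

A *two-counter machine* has a finite set $Q$ of states, a further state "halt", and nonnegative integer counters $n_1,n_2$. Each $q\in Q$ acts on one counter $c$ and is of one of two kinds.

- An *increment* adds 1 to $n_c$ and passes to a state $q^+$.
- A *test* subtracts 1 from $n_c$ and passes to $q^+$ if $n_c>0$. If $n_c=0$ it passes to a state $q^0$, and we call that step a *reset* of counter $c$.

**Lemma 5.** There are a machine, a state $q_0$ and a positive integer $C$ such that:

i) for each $q\in Q$, the states $q$, $q^+$ and (for a test) $q^0$ are distinct;

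ii) the computation from $(q_0,N,0)$ halts if and only if $N\in\mathcal H$;

iii) in any stretch of such a computation containing no reset of counter $c$, at most $C$ steps leave that counter at any given value.

*Proof.* For each fraction $\alpha/\beta$ of the list, in lowest terms, we use two stages, entered with counters $(N,0)$.

The first stage is a loop of $\beta$ tests of counter 1 followed by an increment of counter 2. It ends with a reset of counter 1. Then $n_2=\lfloor N/\beta\rfloor$, and the test at which the loop ends identifies $\rho=N\bmod\beta$.

The second stage has a separate copy for each $\rho$. It increments counter 1 exactly $\rho$ times and then enters a loop. The loop has one test of counter 2, followed by $\alpha$ increments of counter 1 if $\rho=0$, or $\beta$ increments if $\rho>0$. The stage ends with a reset of counter 2.

If $\rho=0$, the counters are now $(N\alpha/\beta,0)$ and we pass to the first fraction. Otherwise they are $(N,0)$ and we pass to the next fraction, or halt if there is none. This gives i) and ii).

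Let $D$ be the largest numerator or denominator. Within a stage each counter is monotone and keeps one value for at most $2D+2$ steps. A stretch without a reset of counter $c$ meets at most two stages. So $C=4D+4$ gives iii). □

### b) The objective.

Let $I=Q\cup\{1,2\}$. The program has a variable $z_i$ for each $i\in I$, and its only constraints are

$$z_i\le0,\qquad i\in I. \tag{9}$$

Write $e_i$ for the unit vectors, and put $z_{\rm halt}=0$ and $e_{\rm halt}=0$. The *code* of a configuration $\gamma=(q,n_1,n_2)$ is the allowance vector

$$\hat\mu(\gamma)=e_q+3n_1e_1+3n_2e_2 .$$

In a halted configuration we allow $n_1,n_2$ to be any nonnegative reals.

Each state $q\in Q$ receives one or two affine functions, called *switches*. Let $J$ be their total number and put $A=6000J$. Let $c$ be the counter of $q$ and $d$ the other counter. An increment receives

$$\ell_q(z)=A(z_q-\tfrac12)-12z_{q^+}-40z_c-10z_d .$$

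A test receives

$$\ell_q(z)=A(z_q-\tfrac12)-12z_{q^0}-8z_c-10z_d,$$

$$\ell_q'(z)=A(z_q-1)+12z_{q^0}-12z_{q^+}+28z_c-14 .$$

We index all the switches as $\ell_j$, $j=1,\dots,J$, and put $a_{ji}=\partial\ell_j/\partial z_i$. Let

$$F(z)=\sum_{i\in I}\left(10z_i-\tfrac12z_i^2-\tfrac14z_i^4\right).$$

We treat two objectives together. For the first, fix a $C^\infty$ function $\sigma$ with $0\le\sigma'\le1$, such that $\sigma'=0$ on $(-\infty,-1]$ and $\sigma'=1$ on $[1,\infty)$. The *smooth objective* has $x=z$ and is

$$f(z)=F(z)+\sum_j\sigma(\ell_j(z)). \tag{10}$$

The *quartic objective* has $x=(z,v)$, with an unconstrained $v_j\in E^2$ for each switch:

$$f(z,v)=F(z)+\sum_j\left[h(v_j)\ell_j(z)-M(|v_j|^2-1)^2\right], \tag{11}$$

$$h(u,w)=\tfrac12+\tfrac14u(3-u^2-w^2).$$

Here $M$ is an integer large enough for Lemma 6 below. By Young's inequality we may also take it large enough that the terms of degree four in (11) form a negative definite form. Both objectives then tend to $-\infty$ at infinity. Hence the program and all its subproblems have global maxima.

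Put $b_j=\sigma'(\ell_j(z))$ for (10), and $b_j=h(v_j)$ for (11). Let $\psi(t)=t^3+t$, and define the *targets* $t_i=t_i(b)$ by

$$\psi(t_i)=10+\sum_jb_ja_{ji}.$$

For either objective,

$$\partial f/\partial z_i=\psi(t_i)-\psi(z_i). \tag{12}$$

### c) The switches.

For the smooth objective, every point satisfies

$$0\le b_j\le1,\qquad b_j=0\ \text{ if }\ell_j(z)\le-1,\qquad b_j=1\ \text{ if }\ell_j(z)\ge1. \tag{13}$$

The variables $v_j$ produce the same exact values with a polynomial.

**Lemma 6.** The following holds for (11) if $M$ is large enough. Suppose that at some point:

- $\nabla_vf=0$ and $\nabla_v^2f$ is negative semidefinite;
- $\partial f/\partial z_i\ge0$ for all $i$, and $\partial f/\partial z_i\le1$ whenever $z_i<-1$.

Then (13) holds there, and $v_j=(\operatorname{sign}\ell_j(z),0)$ whenever $\ell_j(z)\ne0$.

*Proof.* Let $R=\max(1,\max_j|v_j|)$. The constants $K_1,K_2,K_3$ below depend only on the switches.

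Since $|h(v_j)|\le2R^3$, we have $|\psi(t_i)|\le K_1R^3$. By (12), $\psi(z_i)\le\psi(t_i)$, and either $z_i\ge-1$ or $\psi(z_i)\ge\psi(t_i)-1$. Hence $|z_i|\le K_2R$ and $|\ell_j(z)|\le K_3R$. Take $M\ge K_3$.

Write $\ell=\ell_j(z)$ and $v_j=(u,w)=(r\cos\theta,r\sin\theta)$. Then

$$\frac{\partial f}{\partial r}=(1-r^2)\left(4Mr+\tfrac34\ell\cos\theta\right),\qquad \frac{\partial f}{\partial\theta}=-\tfrac14\ell(3-r^2)w .$$

The first expression is nonzero if $r=R>1$. So $R=1$, which gives $0\le h(v_j)\le1$ and $|\ell|\le M$ for all $j$.

Suppose $\ell\neq0$. The second expression forces $w=0$. On that axis, $\partial f/\partial u=(1-u^2)(4Mu+\frac34\ell)$. At the root $u=-3\ell/(16M)$ the second derivative is positive, so $u=\pm1$. At $(\pm1,0)$,

$$\nabla h=0,\qquad\nabla^2_{v_j}f=\operatorname{diag}\left(-8M\mp\tfrac32\ell,\ \mp\tfrac12\ell\right). \tag{14}$$

Thus $u$ has the sign of $\ell$. Finally, $h(1,0)=1$ and $h(-1,0)=0$. □

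Put $\varepsilon=1/(2A)$. We next show that a configuration is consistent with only one setting of the switches.

**Lemma 7.** Let $\gamma$ be a configuration with code $\hat\mu$. Suppose that $z$ and $b$ satisfy (13) and

$$|z_i-\min(t_i(b),\hat\mu_i)|\le\varepsilon,\qquad i\in I. \tag{15}$$

Then $|z_i|\le41J$ for all $i$, $|\ell_j(z)|\ge1$ for all $j$, and $b$ is determined by $\gamma$. If $\gamma$ is halted, then $b=0$ and every target equals 2. Otherwise the targets are determined by the next step of the machine:

| Index | Target |
|---|---|
| the next state, unless it is halt | $-1$ |
| every other state in $Q$ | at least $2$ |
| a counter which is incremented | $-3$ |
| a counter which is decremented | $3$ |
| a counter which is reset | $1$ |
| the counter not acted on | $0$ |

*Proof.* Since $|t|\le|\psi(t)|$, all targets are at least $-40J$, and the two counter targets are at most $40J$. Also $\hat\mu\ge0$, and $\hat\mu_p\le1$ for $p\in Q$. So (15) gives $|z_i|\le41J$. In any switch, the terms not containing $A$ therefore total at most $2600J$ in absolute value.

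Let $q$ be the state of $\gamma$. For $p\in Q$ with $p\ne q$ we have $z_p\le\varepsilon$. The switches of $p$ are then at most $-3000J+\frac12+2600J<-1$, and their $b_j$ vanish. This settles the halted case, since $\psi(2)=10$.

If $q\in Q$, it follows that $t_q\ge2$, so $|z_q-1|\le\varepsilon$. Hence $\ell_q(z)\ge1$ and its coefficient $b_j$ is 1. If $q$ is an increment, $b$ is now determined.

If $q$ is a test, let $b'\in[0,1]$ be the coefficient belonging to $\ell_q'$. Omitting any index equal to halt, we have

$$\psi(t_{q^0})=-2+12b',\qquad\psi(t_{q^+})=10-12b',\qquad\psi(t_c)=2+28b'.$$

Thus $z_{q^0}$ and $z_{q^+}$ are within $\varepsilon$ of $[-1,0]$, and $t_c\ge1$.

If $n_c=0$, then $|z_c|\le\varepsilon$, and

$$\ell_q'(z)\le12-14+(A+52)\varepsilon\le-1 .$$

If $n_c>0$, then $z_c\ge1-\varepsilon$, and

$$\ell_q'(z)\ge-12+28-14-(A+52)\varepsilon\ge1 .$$

So $b'=0$ in the first case and $b'=1$ in the second. The table follows from $\psi(0)=0$, $\psi(\pm1)=\pm2$, $\psi(2)=10$ and $\psi(\pm3)=\pm30$. □

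## V. Convergence.

Put

$$\delta=\frac{\varepsilon}{2C+2},\qquad k_0=\delta^{-2}.$$

For $k\ge k_0$ we have $k\delta>3A+2$ and $e^{-k\delta}<\delta$. Note also that $\psi(t_i(b))\le3A$ for all $b\in[0,1]^J$.

It will be useful to let each constraint in (9) have its own parameter $k_i\ge k_0$. The $i$th penalty is then $(\lambda_i/k_i)[\exp(k_iz_i)-1]$, the correction multiplies $\lambda_i$ by $\exp(k_iz_i)$, and $\mu_i=-(\ln\lambda_i)/k_i$. Formula (5) is unchanged. By (12), stationarity of $P$ in $z_i$ reads

$$\psi(z_i)+\exp(k_i(z_i-\mu_i))=\psi(t_i). \tag{16}$$

**Lemma 8.** Let $k\ge k_0$, $\mu\ge-1$ and $\psi(t)\le3A$. The equation $\psi(\zeta)+e^{k(\zeta-\mu)}=\psi(t)$ has a unique root, and $|\zeta-\min(t,\mu)|\le\delta$. The new allowance $\mu'=\mu-\zeta$ satisfies

$$|\mu'-\max(\mu-t,0)|\le\delta, \tag{17}$$

$$0<\mu'-(\mu-t)\le e^{-k(\mu-t)}. \tag{18}$$

*Proof.* The left side of the equation increases from $-\infty$ to $\infty$, and $\psi'\ge1$. At $\min(t,\mu)-\delta$ it is at most $\psi(t)-\delta+e^{-k\delta}<\psi(t)$. At $t$ it exceeds $\psi(t)$. At $\mu+\delta$ it is at least $-2+e^{k\delta}>3A$. This locates the root and proves (17). For (18), observe that

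$$0<t-\zeta\le\psi(t)-\psi(\zeta)=e^{k(\zeta-\mu)}\le e^{k(t-\mu)}.\qquad\square$$

We say that $\mu$ *represents* $\gamma$ if $|\mu_i-\hat\mu_i(\gamma)|\le(2C+1)\delta$ for all $i$.

For the smooth objective, a *candidate* is any stationary point of $P$. For the quartic objective, it is any stationary point at which the Hessian of $P$ is negative semidefinite. Every local maximum is a candidate.

**Lemma 9.** If $\mu$ represents $\gamma$, then $P$ has exactly one candidate, which is its global maximum. Its coordinates $z_i$ solve (16) with the targets of Lemma 7. The candidate and the new multipliers are bounded by a constant $K$ depending only on the program. The eigenvalues of the Hessian of $P$ at the candidate lie in $[-K\max_ik_i,\,-\frac12]$.

*Proof.* A global maximum exists and is a candidate.

At any candidate, $\partial f/\partial z_i=\exp(k_i(z_i-\mu_i))$ with $\mu_i\ge-1$. So (13) holds, by Lemma 6 in the quartic case. Lemma 8 gives (15), because $\delta+(2C+1)\delta=\varepsilon$. Lemma 7 now determines $b$, equation (16) determines $z$, and Lemma 6 determines $v$.

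The point is bounded by Lemmas 6 and 7. So are the new multipliers $\lambda_i'=\psi(t_i)-\psi(z_i)$.

Since $|\ell_j(z)|\ge1$, we have $\sigma''(\ell_j(z))=0$ in the smooth case and (14) in the quartic case. The Hessian is therefore diagonal. Its entries are $-\psi'(z_i)-k_i\lambda_i'$ and, in the quartic case, $-8M-\frac32|\ell_j(z)|$ and $-\frac12|\ell_j(z)|$. □

Let $\gamma^1=(q_0,N,0),\gamma^2,\dots$ be the computation of the machine. We start the method with

$$|\mu_i^1-\hat\mu_i(\gamma^1)|\le\delta,\qquad i\in I. \tag{19}$$

Each iteration adds an error to the counters. The added error is exponentially small in the value of the counter, and a reset removes what has accumulated.

**Lemma 10.** Under (19), $\mu^s$ represents $\gamma^s$ for every $s$, up to and including the halted configuration if there is one.

*Proof.* Let $E_i^s=|\mu_i^s-\hat\mu_i(\gamma^s)|$. We use induction, adding the claim that $E_p^s\le2\delta$ for the current state and $E_p^s\le\delta$ for the other $p\in Q$. By the induction hypothesis and Lemma 9, iterations $1,\dots,s$ use the targets of Lemma 7.

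Let $p\in Q$. If $p$ is not the next state, then $t_p\ge2>\mu_p^s$, and (17) gives $E_p^{s+1}\le\delta$. If $p$ is the next state, it is not the current one. Then $|\mu_p^s|\le\delta$ and $t_p=-1$, so (17) gives $E_p^{s+1}\le2\delta$.

Now let $i$ be a counter. If it is reset, then $t_i=1>\mu_i^s$, so $E_i^{s+1}\le\delta$. Otherwise let $n$ be its value after the step. The table gives $\hat\mu_i(\gamma^s)-t_i=3n$, and we claim

$$E_i^{s+1}\le E_i^s+2^{-n}\delta. \tag{20}$$

For $n=0$ this follows from (17). For $n\ge1$ we have $\mu_i^s-t_i\ge2n$. It then follows from (18), since $e^{-2nk_i}\le\delta^{2n}\le2^{-n}\delta$.

Sum (20) over the steps since the last reset of counter $i$, or since the start. By Lemma 5 iii),

$$E_i^{s+1}\le\delta+C\delta\sum_{n\ge0}2^{-n}=(2C+1)\delta.\qquad\square$$

These lemmas combine to give the main result.

**Theorem 11.** Consider the program with constraints (9) and objective (10) or (11), and let $k\ge k_0$.

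i) The program has exactly one local solution $x^*$, which is global. Its multiplier is $\lambda^*=(10,\dots,10)$, and $\nabla^2f(x^*)$ is negative definite. Moreover $x^*$ is the global maximum and the only local maximum of $P(\cdot,k,\lambda^*)$.

Now let $N\ge1$, and let $\lambda^1$ satisfy (19).

ii) Every subproblem has exactly one candidate, and hence exactly one local maximum $x^s$, which is global. The pairs $(x^s,\lambda^{s+1})$ are bounded, and the Hessian of the subproblem at $x^s$ has condition number at most $2Kk$. Both bounds are independent of $s$ and $N$.

iii) If $N\in\mathcal H$, then $(x^s,\lambda^s)\to(x^*,\lambda^*)$.

iv) If $N\notin\mathcal H$, then every $x^s$ violates some constraint by at least $\frac12$, and $x^s$ does not converge. For the quartic objective, $x^*$ is not even in the closed convex hull of the iterates.

Parts ii)–iv) also hold with separate parameters $k_i\ge k_0$, with $\max_ik_i$ in place of $k$.

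*Proof.* i) At a local solution, the Kuhn Tucker conditions and (12) give $z_i=\min(t_i,0)$. In the quartic case the hypotheses of Lemma 6 hold, so (13) holds for both objectives. Lemma 7, applied to the halted configuration with code 0, gives $b=0$ and $z=0$. In the quartic case every $v_j$ is $(-1,0)$. The multiplier and the Hessian are read from (12) and (14).

The allowances of $\lambda^*$ equal $-(\ln10)/k$, so they represent the same configuration. By Lemma 9, the only candidate satisfies $\psi(z_i)+10e^{kz_i}=10$. It is therefore $x^*$.

ii) Up to a halt, this follows from Lemmas 9 and 10. If $\mu$ represents a halted configuration, all targets equal 2. By (17), the next allowance vector again represents a halted configuration. Thus Lemma 9 applies at every iteration.

iii) After the halt, each coordinate satisfies

$$\lambda_i^{s+1}=\lambda_i^s\exp(k_iz_i^s)=10-\psi(z_i^s).$$

Here $z_i^s$ has the sign of $10-\lambda_i^s$, so $\lambda_i^{s+1}$ lies between $\lambda_i^s$ and 10. The multiplier therefore converges to a positive limit. This forces $z_i^s\to0$, and the limit is 10. In the quartic case all $v_j^s$ equal $(-1,0)$ after the halt.

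iv) If $q$ is the state of $\gamma^s$, then (15) gives $z_q^s\ge1-\varepsilon$ and $z_q^{s+1}\le\varepsilon$. This proves the first two assertions. In the quartic case, the first components of the $v_j^s$ are $\pm1$, and at least one is $+1$. Their sum is at least $2-J$, whereas at $x^*$ it is $-J$. □

**Corollary 12.** Let $f$ be the quartic polynomial (11), which has rational coefficients. In each of the following settings, no algorithm decides whether the method converges, or whether it ever passes the stopping test.

i) The program is to maximize $f$ subject to (9). A rational $k\ge k_0$ is fixed, and the input is a rational vector $\lambda^1>0$.

ii) We fix $k=10$ and $\lambda^1=(10,\dots,10)$, as in the experiments of [7]. The input consists of positive rational scale factors $\omega_0$ and $\omega_i$, $i\in I$. The program is to maximize $\omega_0f$ subject to $\omega_iz_i\le0$.

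This remains true for inputs restricted to those whose run is bounded and has a unique local maximum at every iteration. No computable function of the input bounds the number of iterations taken by those runs that do pass the test.

*Proof.* i) From $N$ we can compute a rational $\lambda^1$ satisfying (19). By Theorem 11, convergence and passing the test are each equivalent to $N\in\mathcal H$. Now apply Theorem 4.

ii) Dividing the penalty function by $\omega_0$ gives the method for the unscaled program, with parameters $k_i=10\omega_i$ and initial multipliers $k_i/\omega_0$. Thus

$$\mu_i^1=\frac{\ln(\omega_0/k_i)}{k_i}.$$

Given $N$, choose an integer $\omega_0\ge k_0\exp(3Nk_0)$. As $k_i$ runs over $[k_0,\omega_0]$, the allowance moves continuously from at least $3N$ to 0. A search therefore finds rational $k_i$ satisfying (19) strictly, and Theorem 11 applies. Since $\omega_i\ge1$, the violations in part iv) remain at least $\frac12$.

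In either setting, a computable bound on the number of iterations would bound the halting time of the machine, and so would decide $\mathcal H$. □

## VI. Conclusions and Extensions.

Hartman's convergence question for nonconcave programs cannot be settled by a computable necessary and sufficient condition on the data and the starting multipliers. Global exactness, uniqueness of local maxima and bounded condition numbers do not change this.

The difficulty comes from the exponential correction rather than from the program. For comparison, the quadratic method of multipliers maximizes $f-\frac1{2k}\sum_i\max(\lambda_i+kz_i,0)^2$ and sets $\lambda_i'=\max(\lambda_i+kz_i,0)$. Let $k\ge k_0$ and $0\le\lambda_i\le10$. At a local maximum (13) holds, by Lemma 6 in the quartic case, and

$$\psi(z_i)+\max(\lambda_i+kz_i,0)=\psi(t_i).$$

Since $k\delta>3A$, this gives $|z_i-\min(t_i,0)|\le\delta$. Lemma 7 then gives $b=0$, so $\lambda_i\le\lambda_i'=10-\psi(z_i)\le10$. As in Theorem 11 iii), that method converges to $(x^*,\lambda^*)$. It does so in particular from every start $\lambda_i^1=\exp(-k\hat\mu_i(\gamma^1))$.

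The construction has limitations. The dimension and $k_0$ are large. The starting multipliers in (19) depend on $k$ and are far from $\lambda^*$, so there is no conflict with local convergence theory. Unbounded counters require arbitrarily small multipliers, which a fixed word length cannot hold. The quartic subproblems also have saddle points, so the optimizer must return a true local maximum. For the smooth objective, returning a stationary point is enough.

Cubic objectives with linear constraints lie between Theorems 3 and 11, and we do not know whether convergence is decidable for them. We have also not characterized the quadratic programs whose runs are bounded.
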